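# A SHARP CLIPPING THRESHOLD FOR LANGEVIN DIFFUSIONS ON STRONGLY CONVEX FEDERATED SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise intrinsic federated algorithm of Anonymous (n.d.) clips the gradient of the whole local objective inside a Langevin oracle, but its convergence analysis omits the clipping. We determine the worst-case threshold at which clipping breaks this oracle, in continuous time and with exact gradients. Let the local objective on $\mathbb R^d$ be $L$-smooth and strongly convex with condition number $\kappa$. Let $C$ be the clipping level and $\beta$ the inverse temperature, and hold $\kappa$ and $\tau=\beta C^2/(Ld)$ fixed. If $\tau>1/5$, or if $\kappa<5$, the clipped diffusion mixes in time $O(\log d)/L$ from any point within $O(\sqrt{d/(\beta L)})$ of the minimizer. For every $\tau<1/5$, there are a constant $\kappa$ and objectives on which it needs time $e^{\Omega(d)}/L$. The lower bound also holds for discretizations with small steps, and for the primal-dual system with one client and a small penalty.

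## 1 INTRODUCTION

Federated learning trains one model on data that stay with their owners. The algorithm of Anonymous (n.d.) builds on FedPD (Zhang et al., 2020) and replaces each client's local minimization by a Langevin sampler, called the oracle. Their Theorem 5.1 identifies the oracle's limiting output with a Gibbs mean, and their Theorem 5.2 asserts exponential contraction. Both theorems concern an unclipped diffusion, whereas their Algorithm 2 clips the gradient of the entire augmented Lagrangian. We ask how far such guarantees can be extended to cover this step. Three features make the question delicate.

First, nothing goes wrong without noise. Clipping the exact gradient of one convex function only slows down its gradient flow. Any obstruction must be created by the noise.

Second, the clipped drift is in general not a gradient, so there is no formula for the invariant law. Clipping also obstructs the usual contraction arguments (Kong & Ribero, 2024; Chien & Li, 2024).

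Third, the noise keeps the gradient norm of order $\sqrt d$. A clipping level of that order can be active all the time, so it is not a small perturbation.

Several lines of work study modified gradients. Roberts & Tweedie (1996) proposed truncating the Langevin drift. Brosse et al. (2019) proved geometric ergodicity for tamed drifts, and Lytras & Sabanis (2023) obtained bounds polynomial in the dimension. In those two works the modification vanishes with the step size. Koloskova et al. (2023) quantified the bias of clipping stochastic gradients. Marshall et al. (2024) described clipped SGD on high-dimensional least squares through scalar factors, a viewpoint close to ours. Bou-Rabee (2026) found metastability on strongly convex targets for kinetic Langevin discretizations, caused by an attracting cycle of the noiseless method. To our knowledge, neither a noise-induced slowdown from clipping nor a threshold for it was known.

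In high dimension, clipping acts as a thermostat: a large gradient raises the effective temperature, and the temperature in turn determines the size of the gradient. Our two contributions locate the point where this feedback can become unstable.

- Below $C^2=Ld/(5\beta)$, we construct strongly convex objectives, with a large but dimension-free condition number, on which the oracle has two exponentially long-lived phases.
- Above that level, we prove $O(\log d)$ mixing of the diffusion for every fixed $\tau$ and $\kappa$. Its invariant law is within a dimension-free Wasserstein distance of a Gibbs law at a self-consistent temperature.

## 2 PRELIMINARIES

### 2.1 AUGMENTED LAGRANGIAN

A client with loss $F$, anchor $x_0$, dual variable $\lambda$ and penalty $\gamma$ has the local objective

$$U(x)=F(x)+\langle\lambda,x-x_0\rangle+\tfrac\gamma2|x-x_0|^2. \tag{1}$$

We assume that $U$ is $m$-strongly convex with $L$-Lipschitz gradient. If $\nabla F$ is $L_F$-Lipschitz, this holds when $F$ is convex, and also when $\gamma>L_F$.

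### 2.2 CLIPPED LANGEVIN DYNAMICS

Put $\mathsf b(s)=\min\{1,C/s\}$ and $\operatorname{clip}(g)=\mathsf b(|g|)g$. With exact gradients, the oracle averages iterates of

$$X_{k+1}=X_k-\eta_k\operatorname{clip}(\nabla U(X_k))+\sqrt{2\eta_k/\beta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,\mathrm{Id}). \tag{2}$$

The continuous-time version, with semigroup $P_t$, is

$$dX_t=-\operatorname{clip}(\nabla U(X_t))\,dt+\sqrt{2/\beta}\,dB_t. \tag{3}$$

## 3 PROBLEM FORMULATION

### 3.1 NORMALIZATION

Rescaling space and time preserves $\kappa=L/m$ and $\tau=\beta C^2/(Ld)$. We measure time in units of $1/L$ and length in units of $(\beta L)^{-1/2}$, so that

$$\beta=L=1,\qquad C^2=\tau d.$$

**Definition 3.1.** The class $\mathcal U_d(\kappa)$ consists of the $\kappa^{-1}$-strongly convex functions on $\mathbb R^d$ with 1-Lipschitz gradient and minimizer $0$.

The positive constants $K$ and $c$ may change from line to line. They depend only on $\tau$, $\kappa$ and a radius parameter $R\ge1$, and never on $d$ or $U$. We write $K_T$ when a time horizon $T$ also enters, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

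### 3.2 SELF-CONSISTENT TEMPERATURE

**Definition 3.2.** Let $\pi_b\propto e^{-bU}$. A number $b\in(0,1]$ is *self-consistent* if $b=\mathsf b(\|\nabla U\|_{L^2(\pi_b)})$.

Integration by parts gives

$$b^2\|\nabla U\|_{L^2(\pi_b)}^2=b\,\mathbb E_{\pi_b}\Delta U\in[bd/\kappa,\;bd]. \tag{4}$$

Hence self-consistent values lie in $[\min(1,\tau),1]$. The corresponding laws $\pi_b$ are exactly the stationary laws of the mean-field equation

$$dZ_t=-\mathsf b(\|\nabla U(Z_t)\|_2)\,\nabla U(Z_t)\,dt+\sqrt2\,dB_t. \tag{5}$$

Up to sign, this drift is the projection of $\nabla U(Z_t)$ onto the ball of radius $C$ in $L^2$. It is therefore 1-Lipschitz on $L^2$. So (5) is well posed, and its flow of laws $\Phi_t$ is $e^t$-Lipschitz for the Wasserstein distance $W_2$.

## 4 A STUDY OF THE LOWER BOUND

**Theorem 4.1.** *For every $0<\tau<1/5$ there are $\kappa,R,\eta_0,\delta,c>0$ with the following property. For all large $d$ there exist $U\in\mathcal U_d(\kappa)$, points $x^+,x^-$ and a number $\bar y$ such that, with probability at least $1-e^{-cd}$, the diffusion (3) started at $x^\pm$ satisfies*

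$$|X_t|\le R\sqrt d\quad\text{and}\quad \pm(X_t^{(1)}-\bar y)\ge c\sqrt d\qquad\text{for all }t\le e^{cd}.$$

*Here $X^{(1)}$ is the first coordinate. The same holds for (2), with any deterministic steps $\eta_k\le\eta_0$ and time $\sum\eta_k$. Both statements remain true if an adapted vector of norm at most $\delta\sqrt d$ is added to $\nabla U$ before clipping.*

*Proof.* Fix $\ell>0$ with $\tau<\ell^2<1/5$. We take $\beta=1$ and $C=\ell\sqrt d$, and build a potential with smoothness constant at most $\ell^2/\tau$. A rescaling and a translation then give the normalization of Section 3.1.

*Step 1: the potential.* On the nonempty interval $(2\ell,2/\sqrt5)$, the function

$$\psi(s)=(s-\ell)\Big(\frac4{5\ell s}-1\Big)$$

is positive, and $\psi'(s)=4/(5s^2)-1>0$. Pick $s_-<s_+$ in this interval. Since $0<\psi(s_-)<\psi(s_+)$, there is a smooth increasing convex function $\phi$ on $\mathbb R$, with bounded $\phi'$ and $\phi''$, such that

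$$\phi'(s_\pm)=\psi(s_\pm),\qquad \phi''(s_\pm)>\psi'(s_\pm). \tag{6}$$

Split $x=(y_0,y_1,y_2)$ into blocks of dimensions $1$, $d_1=\lfloor4d/5\rfloor$ and $d_2=d-1-d_1$. Put $z=(z_0,z_1,z_2)=(y_0,|y_1|,|y_2|)/\sqrt d$. For small parameters $0\le\zeta\le\alpha$, define

$$\mathcal B=\{x:\alpha z_1+z_2\le\ell+1/(5\ell)\},$$

$$U(x)=\frac{1+\alpha^2}2\operatorname{dist}(x,\mathcal B)^2+d\,\phi\big(\alpha\operatorname{hub}(z_1)+\zeta z_0\big)+\frac{\alpha^3}2|x|^2,$$

where $\operatorname{hub}(t)=(1+t^2)/2$ for $t\le1$ and $\operatorname{hub}(t)=t$ otherwise.

The set $\mathcal B$ is convex, so the first term is convex and $(1+\alpha^2)$-smooth. The second term is convex and $O(\alpha)$-smooth. Thus $U$ is $\alpha^3$-strongly convex, and it is $(\ell^2/\tau)$-smooth for small $\alpha$. For fixed $\alpha$, its minimizer has norm $O(\sqrt d)$.

*Step 2: two stable states.* Put $s=\alpha z_1$ and $p=s+z_2-\ell-1/(5\ell)$. We work near $(s,z_2)=(s_\pm,1/(5\ell))$. There $\ell<p<z_2$, because $2\ell<s_\pm<2/\sqrt5\le\ell+1/(5\ell)$. For small $\alpha$, the projection onto $\mathcal B$ therefore leaves both $y_1$ and $y_2$ nonzero, and

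$$U=d\,\Psi(z),\qquad \Psi=\tfrac12p^2+\phi(s+\zeta z_0)+\tfrac12\alpha^3|z|^2.$$

Clipping is active there, since $|\nabla\Psi|\ge p>\ell$. By Itô's formula, the drift of $z$ is, up to $O(1/d)$,

$$\mathcal F(z)=-\ell\frac{\nabla\Psi}{|\nabla\Psi|}+\Big(0,\frac4{5z_1},\frac1{5z_2}\Big).$$

First take $\zeta=z_0=0$. The equation $\dot z=\mathcal F(z)$ becomes $\dot s=\alpha^2f_1$ and $\dot z_2=f_2$, where

$$f_1=\frac4{5s}-\ell\,\frac{p+\phi'(s)+\alpha s}{|\nabla\Psi|},\qquad f_2=\frac1{5z_2}-\ell\,\frac{p+\alpha^3z_2}{|\nabla\Psi|}.$$

These functions of $(s,z_2,\alpha)$ extend smoothly to $\alpha=0$, where $|\nabla\Psi|=p$. At $\alpha=0$ we have $f_2=1/(5z_2)-\ell$, and on its zero set

$$f_1=\frac\ell{s-\ell}\big(\psi(s)-\phi'(s)\big).$$

By (6), both points $(s_\pm,1/(5\ell))$ are zeros of $(f_1,f_2)$, with triangular Jacobian and negative diagonal. By the implicit function theorem they persist for small $\alpha>0$, with negative diagonal and positive determinant. Multiplying the first row by $\alpha^2$ preserves both properties, so the zeros are linearly stable. The $z_0$ direction adds the eigenvalue $-\ell\alpha^3/|\nabla\Psi|<0$.

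Fix such an $\alpha$, and then take $\zeta>0$ small. The two stable zeros persist and satisfy $\alpha^3z_0=-\zeta\phi'(s+\zeta z_0)$. Their $z_0$ coordinates differ, because $\phi'(s_-)\ne\phi'(s_+)$. None of these choices depends on $d$.

*Step 3: trapping.* Use the coordinates $\omega=(z_0,z_1^2,z_2^2)$, and let $\omega^*$ be either zero. In a suitable Euclidean norm, the flow of $\mathcal F$ decreases the distance to $\omega^*$ exponentially on a ball of radius $2r$. Take $r$ so small that Step 2 applies on the two balls and their $z_0$ ranges are separated. Let $T$ be a time in which the flow halves the distance.

Inside such a ball, one step of (2) changes $\omega$ by $\eta_k(\mathcal F+O(\delta+\eta_0+1/d))$, with $\mathcal F$ written in the new coordinates, plus a martingale difference. The components of the latter are $\sqrt{2\eta_k/d}\,\xi_{k,0}$ and

$$\frac1d\Big(2\sqrt{2\eta_k}\,\langle\tilde y_j,\xi_{k,j}\rangle+2\eta_k(|\xi_{k,j}|^2-d_j)\Big),\qquad j=1,2,$$

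where $\tilde y_j$, of norm $O(\sqrt d)$, is block $j$ after the drift step. Each component $N$ satisfies $\mathbb E[e^{aN}\mid\text{past}]\le e^{Ka^2\eta_k/d}$ for $|a|\le d/K$.

Consider a time window of length between $T$ and $T+1$, and stop the martingale when $\omega$ leaves the ball. By the exponential maximal inequality, it stays below $\delta$ except with probability $Ke^{-cd}$. Gronwall's inequality then keeps $\omega$ within $K_T(\delta+\eta_0+1/d)$ of the flow. This is below $r/2$ for small $\delta,\eta_0$ and large $d$.

So a path that starts the window within $r$ of $\omega^*$ stays within $2r$ and ends within $r$. A union bound over windows proves the claim. For (3) the argument is the same, with a continuous martingale of quadratic variation $O(T/d)$. □

The theorem shows that averaging does not repair the oracle. Take $\gamma\le1/\kappa$ and the convex loss $F=U-\frac\gamma2|x|^2$. The two calls with $(x_0,\lambda)=(x^\pm,\gamma x^\pm)$, each started at its anchor, have the same target law. Yet any convex averages of their iterates stay $2c\sqrt d$ apart for an exponentially long time.

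The proof also shows where the constant comes from. The stiff block $y_2$ needs more than $C^2$ dimensions to keep clipping active. The flat block $y_1$ needs more than $4C^2$ dimensions for $\psi$ to increase.

**Corollary 4.2.** *Let $F$ be the potential of Theorem 4.1. Consider the system (39)–(41) of Anonymous (n.d.) with one client, dual rate $\gamma_1=\gamma$, and clipping restored:*

$$dx_0=(x-x_0+\lambda/\gamma)\,dt,\qquad d\lambda=\gamma(x-x_0)\,dt,$$

$$dx=-\epsilon^{-1}\operatorname{clip}\big(\nabla F(x)+\gamma(x-x_0)+\lambda\big)\,dt+\sqrt{2/\epsilon}\,dB_t.$$

*There is $\gamma_0=\gamma_0(\tau)>0$ such that the following holds for all $0<\gamma\le\gamma_0$ and $\epsilon>0$. The laws started from $(x,x_0,\lambda)=(x^\pm,x^\pm,0)$ have total variation distance at least $1-2e^{-cd}$ until time $\epsilon e^{cd}$.*

*Proof.* The pair $(x_0,\lambda/\gamma)$ solves a linear system with input $x$ and stable matrix $\left(\begin{smallmatrix}-1&1\\-1&0\end{smallmatrix}\right)$. Until $|x|$ first exceeds $R\sqrt d$, we therefore have $|\gamma(x-x_0)+\lambda|\le K\gamma\sqrt d$. Take $\gamma_0=\delta/K$ and apply Theorem 4.1 in the time $t/\epsilon$, with the perturbation stopped at that exit time. □

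## 5 CONVERGENCE ANALYSIS

We now show that the constant $1/5$ cannot be raised. We treat the mean-field equation first and the diffusion second.

### 5.1 STABILITY OF THE MEAN-FIELD FLOW

**Theorem 5.1.** *Suppose that $\tau>1/5$ or $\kappa<5$, and let $U\in\mathcal U_d(\kappa)$. There is exactly one self-consistent value $b_*$. Write $\pi_*=\pi_{b_*}$. If $\mu$ has all moments finite and $\mathbb E_\mu|x|^2\le R^2d$, then*

$$W_2(\Phi_t\mu,\pi_*)\le Ke^{-ct}\,W_2(\mu,\pi_*). \tag{7}$$

*Proof.* See Appendix 7.2. □

### 5.2 MIXING RATE OF THE CLIPPED DIFFUSION

**Theorem 5.2.** *Suppose that $\tau>1/5$ or $\kappa<5$, and let $U\in\mathcal U_d(\kappa)$ with $d\ge2$. The diffusion (3) has a unique invariant law $\nu$, and*

$$W_2(\nu,\pi_*)\le K,\qquad \sup_{|x|\le R\sqrt d}\|\delta_xP_t-\nu\|_{\rm TV}\le K\exp\Big(-\frac{ct}{\log d}\Big).$$

*Proof.* See Appendix 7.3. □

In this regime the oracle's stationary mean is within $O(1)$ of a Gibbs mean, but at inverse temperature $b_*\beta$ in place of $\beta$.

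The case $\kappa<5$ covers nonconvex losses with $\gamma>\frac32L_F$, at every fixed $\tau>0$. Condition (111) of Anonymous (n.d.) requires $\gamma>L_F\sqrt N$, which implies this for $N\ge3$ clients. Thus a large penalty also protects the oracle against clipping. By Corollary 4.2, it cannot simply be dropped when $\tau<1/5$, even for strongly convex losses.

## 6 SCOPE

The upper bound concerns continuous time and exact gradients, with the anchor and dual variable held fixed. We do not claim polynomial dependence on $\kappa$ or on the distance to the threshold. We do not settle the endpoint $\tau=1/5$ for $\kappa\ge5$, or find the least $\kappa$ that permits slow mixing.

## REFERENCES

J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

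Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript under double-blind review, n.d.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 47, 2019.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

N. Brosse, A. Durmus, É. Moulines, and S. Sabanis. The tamed unadjusted Langevin algorithm. *Stochastic Process. Appl.*, 129, 2019.

E. Chien and P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

D. Feyel and A. S. Üstünel. Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. *Probab. Theory Related Fields*, 128, 2004.

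M. Hairer, J. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149, 2011.

A. Koloskova, H. Hendrikx, and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.

W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

I. Lytras and S. Sabanis. Taming under isoperimetry. arXiv:2311.09003, 2023.

N. Marshall, K. L. Xiao, A. Agarwala, and E. Paquette. To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733, 2024.

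D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

G. Roberts and R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2, 1996.

C. Villani. A short proof of the "concavity of entropy power". *IEEE Trans. Inform. Theory*, 46, 2000.

X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

## 7 APPENDIX

### 7.1 TOOLS

We use four standard results.

- **(T1)** If $\pi\propto e^{-V}$ and $V$ is $a$-strongly convex, then $\operatorname{Var}_\pi f\le1/a$ for 1-Lipschitz $f$, and $W_2^2(\mu,\pi)\le(2/a)\mathrm{KL}(\mu\|\pi)$ (Bakry et al., 2014).
- **(T2)** A process $B$ on $[0,T]$ with relative entropy $\mathcal H$ with respect to Wiener measure can be coupled to a Brownian motion $\tilde B$ so that $\mathbb E\sup_t|B_t-\tilde B_t|^2\le2T\mathcal H$ (Feyel & Üstünel, 2004).
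- **(T3)** If $\partial_t\rho+\operatorname{div}(\rho v)=0$, then $W_2(\rho_s,\rho_t)\le\int_s^t\|v_u\|_{L^2(\rho_u)}du$ (Ambrosio et al., 2008).
- **(T4)** Suppose that a Markov kernel satisfies $PV\le V/2+K_1$ with $V\ge1$. Suppose also that $\|\delta_xP-\delta_{x'}P\|_{\rm TV}\le1-\delta$ whenever $V(x)+V(x')\le8K_1$. Then $P$ has a unique invariant law $\nu$, and $\|\delta_xP^n-\nu\|_{\rm TV}\le K_2V(x)e^{-n/K_2}$, where $K_2$ depends only on $K_1$ and $\delta>0$ (Harris' theorem; see Hairer et al., 2011).

We also use two elementary inequalities, for numbers $s,s'\ge0$ and a random variable $f\ge0$:

$$s\,|\mathsf b(s)-\mathsf b(s')|\le|s-s'|,\qquad \big\|f-\|f\|_2\big\|_2^2\le2\operatorname{Var}f. \tag{8}$$

The first holds because $s\mapsto\min(s,C)-s\,\mathsf b(s')$ is 1-Lipschitz and vanishes at $s'$. In the second, the left side equals $2\|f\|_2(\|f\|_2-\mathbb Ef)$.

The next lemma is a form of coupling by change of measure (Arnaudon et al., 2006; Altschuler & Chewi, 2023). In it, $W_2$ and KL between random objects refer to their laws.

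**Lemma 7.1.** *Let $\mathbf a$ be a 1-Lipschitz vector field. Suppose that*

$$dY=\mathbf a(Y)\,dt+\sqrt2\,dB,\qquad dX=(\mathbf a(X)+e_t)\,dt+\sqrt2\,dB,$$

*where $e$ is adapted and $\|e_t\|_2\le a_0+W_2(X_t,Y_t)$ with $a_0\ge0$. Put $D=a_0+W_2(X_0,Y_0)$. Then, for $T\ge0$,*

$$\sup_{t\le T+1}W_2(X_t,Y_t)\le K_TD,\qquad \mathrm{KL}(X_{[1,T+1]}\|Y_{[1,T+1]})\le K_TD^2.$$

*Proof.* Couple the initial points optimally and use the same noise. Gronwall's inequality gives $\|X_t-Y_t\|_2\le K_TD$. The process $\hat X_t=Y_t+(t\wedge1)(X_t-Y_t)$ starts at $Y_0$ and equals $X_t$ for $t\ge1$. It solves the equation of $Y$ with the extra drift

$$u_t=\mathbf a(Y_t)-\mathbf a(\hat X_t)+\tfrac d{dt}\big[(t\wedge1)(X_t-Y_t)\big],\qquad\|u_t\|_2\le K_TD.$$

Girsanov's theorem, in entropy form (Lehec, 2013), bounds $\mathrm{KL}(\hat X\|Y)$ by $\frac14\int_0^{T+1}\|u_t\|_2^2\,dt$. □

### 7.2 A LYAPUNOV FUNCTION FOR THE MEAN-FIELD FLOW

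From here on, $\tau>1/5$ or $\kappa<5$.

**Lemma 7.2.** *If $u\ge0$ and $w\ge u^2-u$, then*

$$1+w+\frac u2-\frac{u(5-u)}{16(1+w)}\;\ge\;\frac{5(1+u+\frac34w)^2}{8(2+w)}.$$

*Proof.* Note that $w\ge-1/4$. By Cauchy–Schwarz, the right side is at most $\frac58\big(1+(u+\frac34w)^2/(1+w)\big)$. Subtract this from the left side and multiply by $128(1+w)$. The result is

$$48+24u-72u^2+176w-56uw+83w^2.$$

With $w=u^2-u+s$ and $s\ge0$, this equals

$$(u-1)^2(83u^2-56u+48)+s(166u^2-222u+176)+83s^2.$$

The two trinomials in $u$ have negative discriminant, so the sum is nonnegative. □

The next proof starts from the Bakry–Émery computation with its dimensional term, as in Villani (2000). We add a multiple of the squared entropy rate to absorb the feedback from clipping.

**Lemma 7.3.** *Suppose also that $U$ is smooth, with bounded derivatives of every order at least two. Let $\mu$ be as in Theorem 5.1. Write $\rho_t=\Phi_t\mu$, $b_t=\mathsf b(\|\nabla U(Z_t)\|_2)$ and*

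$$\mathcal J(t)=\int|b_t\nabla U+\nabla\log\rho_t|^2\,d\rho_t.$$

*There is $t_0\in[1,K]$ such that $\mathcal J(s)\le Kd$ and $\mathcal J(t)\le Ke^{-c(t-s)}\mathcal J(s)$ whenever $t\ge s\ge t_0$.*

*Proof. Step 1: reductions.* Itô's formula for $M=\|Z_t\|_2$ gives

$$d-CM\;\le\;\tfrac12\tfrac d{dt}M^2\;\le\;d-M\min(M,C)/\kappa. \tag{9}$$

Hence $M\le\max(\|Z_0\|_2,K\sqrt d)$, and so $b_t\ge c$.

Suppose that $\tau\le1/5$ and $\kappa<5$, and choose $a\in(\tau\kappa,5\tau)$. By the left inequality in (9), $M\ge(\tau\kappa/a)\,d/C$ after a time at most $K$. From then on, $\|a\nabla U(Z_t)\|_2\ge aM/\kappa\ge C$. Since $a<1$, the drift is unchanged if $U$ is replaced by $aU$, whose parameter is $\tau/a>1/5$.

It therefore suffices to treat $\tau>1/5$. Rescale so that

$$C^2=d/5,\qquad m'\,\mathrm{Id}\preceq\nabla^2U\preceq L'\,\mathrm{Id},\qquad L'=\frac1{5\tau}<1,\qquad m'=\frac{L'}\kappa.$$

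Put $\theta=1/b_t\in[1,K]$ and change to the clock $\int b_t\,dt$. Dots denote derivatives in this clock. Then

$$\dot\rho=-\operatorname{div}(\rho v),\qquad v=-\nabla U-\theta\nabla\log\rho.$$

*Step 2: identities.* Let $\langle\cdot,\cdot\rangle$ be $1/d$ times the $L^2(\rho)$ inner product of vector or matrix fields, with norm $\|\cdot\|$. Put $g=\nabla U$, $H=\nabla^2U$, $A=\nabla v$, and

$$G=\|g\|,\quad I=\|\nabla\log\rho\|^2,\quad J=\|v\|^2,\quad S=\langle v,Hv\rangle,\quad h=\langle H,\mathrm{Id}\rangle,\quad q=\langle A,\mathrm{Id}\rangle.$$

Thus $\theta=\max(1,\sqrt5G)$.

At positive times $\rho$ is smooth and positive. Malliavin integration by parts (Nualart, 2006, Section 2.1) writes each ratio $\partial^\alpha\rho/\rho$ as a conditional expectation of a variable with all moments finite, locally uniformly in time. This justifies the integrations by parts below and makes $G,h,I,\theta$ locally Lipschitz in time.

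Integration by parts gives

$$h=-\langle g,\nabla\log\rho\rangle,\qquad q=-\langle v,\nabla\log\rho\rangle=\theta I-h,\qquad J=G^2-2\theta h+\theta^2I. \tag{10}$$

With $\Lambda=-\nabla^2\log\rho=(H+A)/\theta$, the continuity equation gives

$$G\dot G=\langle g,Hv\rangle,\qquad \dot h=-\langle H,A\rangle+\frac{S+G\dot G}\theta,\qquad \dot I=-2\langle\Lambda,A\rangle. \tag{11}$$

For the second identity, use $\nabla\Delta U=\operatorname{div}H$ and $\nabla\log\rho=-(g+v)/\theta$. For the third, the first variation of Fisher information is $-2\Delta\log\rho-|\nabla\log\rho|^2$, whose gradient is $2\operatorname{div}(\rho\Lambda)/\rho$.

Differentiating (10) now gives, almost everywhere,

$$\tfrac12\dot J=\dot\theta q-S-\theta\|A\|^2,\qquad \dot q=\dot\theta I-\langle H,A\rangle-2\|A\|^2-\frac{S+G\dot G}\theta. \tag{12}$$

*Step 3: the Lyapunov function.* Define

$$r=\theta^{-1/2},\qquad u=5r^3h,\qquad w=5r^3q,\qquad \mathcal V=\tfrac12J+\tfrac54rq^2.$$

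By (10), $h^2\le G^2I\le\theta(h+q)/5$. Hence $u^2\le r(u+w)\le u+w$, which is the hypothesis of Lemma 7.2. From (12),

$$\dot{\mathcal V}=-\theta(1+w)\|A\|^2-\tfrac52rq\langle H,A\rangle-\Big(1+\frac w2\Big)S+\frac{\sqrt5}2\chi q\dot G, \tag{13}$$

where $\chi$ is as follows.

- On $\{\theta>1\}$ we have $\dot\theta=\sqrt5\dot G$, and $\chi=2-r+u+\frac34w$.
- On $\{\theta=1\}$ we have $\dot\theta=0$ almost everywhere, and $\chi=-\sqrt5G\in[-1,0]$.

Since $u+\frac34w\ge0$ and $r(2-r)\le1$, in both cases $r|\chi|\le1+u+\frac34w$.

Write $A=q\,\mathrm{Id}+A_0$ and $H=h\,\mathrm{Id}+H_0$. These decompositions are orthogonal, and $\|H_0\|^2\le h(1-h)$. Also $25r^6h(1-h)\le u(5-u)$. Completing the square in $A_0$ therefore bounds the first two terms of (13) by

$$-\theta q^2\Big(1+w+\frac u2-\frac{u(5-u)}{16(1+w)}\Big).$$

By (11) and Cauchy–Schwarz, $\dot G^2\le L'S$. Hence $S\ge\dot G^2+(1-L')m'J$. Completing the square in $\dot G$ bounds the last two terms of (13) by

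$$\theta q^2\,\frac{5(1+u+\frac34w)^2}{8(2+w)}-\frac78(1-L')m'J.$$

Lemma 7.2 now gives $\dot{\mathcal V}\le-\frac78(1-L')m'J$.

*Step 4: comparison with $J$.* We have $I=\langle\Lambda,\mathrm{Id}\rangle\le\|\Lambda\|$, so

$$\dot I=-2\langle\Lambda,\theta\Lambda-H\rangle\le-2\|\Lambda\|^2+2\|\Lambda\|\le1-I^2.$$

Thus $I\le\coth1$ after one unit of time. By (10), $q^2\le IJ$. From then on, $J/2\le\mathcal V\le3J$ and $J\le2G^2+2\theta^2I\le K$. Hence $\mathcal V$ and $J$ decay exponentially. The lemma follows because $\mathcal J=d\cdot J/\theta^2$ and the two clocks are comparable. □

*Proof of Theorem 5.1.* First let $U$ be as in Lemma 7.3. By that lemma and (T3), $\Phi_t\mu$ converges in $W_2$, uniformly over the admissible $\mu$. The limit $\Phi_\infty\mu$ is therefore stationary and continuous in $\mu$.

The function of $b$ in (4) is real analytic and nonconstant on $(0,\infty)$, so there are finitely many self-consistent values. On $[\min(1,\tau),1]$, the laws $\pi_b$ have second moment at most $Kd$. The continuous map $b\mapsto\Phi_\infty\pi_b$ on this interval has finite range, so it is constant. This proves existence and uniqueness of $b_*$.

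Put $D=W_2(\mu,\pi_*)$ and $e_t=(b_*-b_t)\nabla U(Z_t)$. By (8), $\|e_t\|_2\le W_2(\rho_t,\pi_*)\le e^tD$. Lemma 7.1, with $Y$ the stationary Langevin diffusion for $\pi_*$, gives $\mathrm{KL}(\rho_{t_0}\|\pi_*)\le KD^2$. The velocity of (5) is $\mathbf v=e_t-\nabla\log(\rho_t/\pi_*)$, so

$$\tfrac d{dt}\mathrm{KL}(\rho_t\|\pi_*)=\mathbb E[(e_t-\mathbf v)\cdot\mathbf v]\le\tfrac12\|e_t\|_2^2-\tfrac12\mathcal J(t).$$

Hence $\mathcal J(s)\le KD^2$ for some $s\in[t_0,t_0+1]$. Lemma 7.3 and (T3) give (7) for $t\ge t_0+1$. For smaller $t$, use the bound $e^tD$.

For general $U$, mollify. The curvature bounds are preserved and the gradients converge uniformly, so the flows converge in $W_2$. Along a subsequence, the self-consistent values and their Gibbs laws converge too. No constant involved higher derivatives, so (7) passes to the limit. It shows that the limiting Gibbs law is stationary and is the only stationary law. □

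### 7.3 FROM THE MEAN-FIELD FLOW TO THE DIFFUSION

The gradient norm need not be concentrated under the law of $X_t$. We make it so by conditioning on a label of small entropy, in the spirit of Austin (2019).

**Lemma 7.4.** *For each $R\ge1$ there is $T\le K$ such that every law $\mu$ with finite second moment satisfies*

$$W_2(\mu P_{T+1},\pi_*)\le\tfrac12W_2(\mu,\pi_*)+K(1+\mathcal E),\qquad \mathcal E^2=\int_{|x|>R\sqrt d}|x|^2\,d(\mu P_1).$$

*Proof.* Put $f=|\nabla U|$, $G_*=\|f\|_{L^2(\pi_*)}$ and $D=1+W_2(\mu,\pi_*)$. Let $Y$ be the stationary Langevin diffusion for $\pi_*$. By (8), the drifts of $X$ and $Y$ differ pointwise by at most $|f-G_*|$. By (8) and (T1),

$$\|f(X_t)-G_*\|_2\le K+W_2(X_t,\pi_*).$$

So Lemma 7.1 applies. Shift time by one, so that $X_0\sim\mu P_1$. Then

$$\mathrm{KL}(X_0\|\pi_*)\le KD^2,\qquad \mathrm{KL}(X_{[0,T]}\|Y_{[0,T]})\le K_TD^2,\qquad \sup_{t\le T}\|f(X_t)-G_*\|_2\le K_TD. \tag{14}$$

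*Step 1: the label.* Let $\varphi$ be smooth and 1-Lipschitz. By reversibility, $\varphi(Y_t)-\varphi(Y_s)$ is half the difference of a forward and a backward martingale, each with quadratic variation at most $2(t-s)$ (Lyons & Zheng, 1988). Cauchy–Schwarz and approximation of $f$ give $\mathbb Ee^{a(f(Y_t)-f(Y_s))}\le e^{a^2(t-s)}$ for all real $a$. Hence

$$\mathbb E\exp\frac{(f(Y_t)-f(Y_s))^2}{8(t-s)}\le\sqrt2.$$

The variational formula for relative entropy and (14) then give

$$\|f(X_t)-f(X_s)\|_2\le K_TD\sqrt{t-s}\qquad(0\le s\le t\le T). \tag{15}$$

For an integer $n$, define the label $\sigma=(\lfloor f(X_{kT/n})-G_*\rfloor)_{0\le k<n}$. An integer variable with second moment $V$ has Shannon entropy at most $\frac12\log(2\pi e(V+1/12))$. So, by (14) and (15), the entropy $\mathsf H$ of $\sigma$ and the conditional variances satisfy

$$\mathsf H\le n\log(K_TD),\qquad \sup_{t\le T}\big(\mathbb E\operatorname{Var}(f(X_t)\mid\sigma)\big)^{1/2}\le1+\frac{K_TD}{\sqrt n}. \tag{16}$$

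*Step 2: comparison on each piece.* Condition on $\sigma=j$, an event of probability $p_j>0$. Let $\mu_j$ be the conditional law of $X_0$, and let $\|\cdot\|_j$ be the conditional $L^2$ norm.

The conditioning costs relative entropy $\log(1/p_j)$. Use the chain rule and apply (T2) given $X_0$. Under the conditional measure, this yields a Brownian motion $\tilde B$, independent of $X_0$, with

$$\sup_{t\le T}\|B_t-\tilde B_t\|_j^2\le2T\log(1/p_j).$$

Let $Z$ solve (5) under the conditional measure, started at $X_0$ and driven by $\tilde B$. Then $Z_T\sim\Phi_T\mu_j$.

By (8), $\operatorname{clip}(\nabla U(X_t))$ differs from the $L^2$ projection of $\nabla U(X_t)$ by at most $(2\operatorname{Var}(f(X_t)\mid\sigma=j))^{1/2}$ in $\|\cdot\|_j$. The projection is 1-Lipschitz, and the integral equation of $X$ still holds pathwise. Gronwall's inequality in $\|\cdot\|_j$, averaged over $j$ using (16), gives

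$$\Big(\sum_jp_j\|X_T-Z_T\|_j^2\Big)^{1/2}\le K_T\Big(1+\sqrt{\mathsf H}+\frac D{\sqrt n}\Big). \tag{17}$$

*Step 3: contraction of the pieces.* The label determines $f(X_0)$ to within $1$, and $|x|/\kappa\le f(x)\le|x|$. So each $\mu_j$ is supported either in $\{|x|\le\kappa(R+1)\sqrt d\}$ or in $\{|x|>R\sqrt d\}$.

In the first case, Theorem 5.1 and (T1) give $W_2^2(\Phi_T\mu_j,\pi_*)\le Ke^{-2cT}\mathrm{KL}(\mu_j\|\pi_*)$. In the second case, (9) gives $W_2(\Phi_T\mu_j,\pi_*)\le K\|X_0\|_j$. Moreover,

$$\sum_jp_j\mathrm{KL}(\mu_j\|\pi_*)\le\mathrm{KL}(X_0\|\pi_*)+\mathsf H\le KD^2+\mathsf H.$$

Combining these bounds with (17) and the convexity of $W_2^2$,

$$W_2(\mu P_{T+1},\pi_*)\le Ke^{-cT}D+K_T\Big(1+\frac D{\sqrt n}+\sqrt{n\log(K_TD)}\Big)+K\mathcal E.$$

Choose $T$ so that $Ke^{-cT}\le1/6$, and then $n$ so that $K_T/\sqrt n\le1/6$. The logarithmic term is then at most $D/6+K$. □

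*Proof of Theorem 5.2.* Put $\varphi(x)=\sqrt{1+|x|^2/d}$ and $V_a=e^{a\varphi}$. Let $a_0=\sqrt\tau/(2\kappa)$ and $0<a\le a_0d$. The generator $\mathcal L$ of (3) satisfies

$$\frac{\mathcal LV_a}{aV_a}\le\frac1\varphi+\frac ad-\frac{|x|\min(|x|,C)}{\kappa d\,\varphi}.$$

The right side is at most $K$ everywhere, and at most $-c$ for $|x|\ge K\sqrt d$. Therefore

$$P_tV_a\le e^{-cat}V_a+Ke^{Ka}. \tag{18}$$

Take $a=a_0d$ in (18). For each $R$ this gives a dimension-free $R'$ such that $\mathbb E[|X_t|^2;\,|X_t|>R'\sqrt d]\le1$ for all $t$, whenever $|X_0|\le R\sqrt d$.

Let $|x|\le R\sqrt d$, so that $W_2(\delta_x,\pi_*)\le K\sqrt d$. Iterating Lemma 7.4 with radius $R'$ gives $W_2(\delta_xP_{t_1},\pi_*)\le K$ at every multiple $t_1$ of $T+1$ with $t_1\ge K\log d$.

For two such points $x,x'$, apply Lemma 7.1 with the clipped drift and $e=0$. It gives $\mathrm{KL}(\delta_xP_{t_1+1}\|\delta_{x'}P_{t_1+1})\le K$. By the Bretagnolle–Huber inequality,

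$$\|\delta_xP_{t_1+1}-\delta_{x'}P_{t_1+1}\|_{\rm TV}\le1-\tfrac12e^{-K}. \tag{19}$$

Now apply (T4) to $P_{t_1+1}$ and $V_{a_0}$, with $t_1$ of order $\log d$. The drift condition is (18). The relevant sublevel set lies in a ball of radius $K\sqrt d$, on which (19) holds. This gives the unique invariant law $\nu$ and the total variation bound.

Finally, (18) gives $\nu(V_a)\le Ke^{Ka}$, so $\nu$ obeys the same tail estimate. Lemma 7.4 with $\mu=\nu$ yields $W_2(\nu,\pi_*)\le\frac12W_2(\nu,\pi_*)+K$, and hence $W_2(\nu,\pi_*)\le K$. □
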